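# A direct proof of the second-order conditions for an exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Coleman and Conn's characterization of the local minimizers of the $\ell_1$ exact penalty function. One identity yields their equivalence theorem for continuous data and their first- and second-order conditions for once and twice differentiable data, respectively. As in their paper, the necessary conditions assume linearly independent active gradients and the sufficient condition does not. The proof uses no optimality theorem for constrained problems, implicit function theorem, separation theorem or duality.

We also show that their sufficient condition needs two corrections as printed. It is the corrected statement that we prove.

*Key words:* Exact Penalty Function, Second-Order Conditions, Nonlinear Programming, Elementary Proof.

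## 1. Introduction

Consider the nonlinear program

$$
\begin{array}{lll}
\text{minimize} & f(x), & \\
\text{subject to} & \phi_i(x)\ge 0, & i\in M_1,\\
& \phi_i(x)=0, & i\in M_2,
\end{array}\tag{1}
$$

with finite disjoint index sets $M_1,M_2$ and continuous data $f,\phi_i:\mathbf R^n\to\mathbf R$. For a fixed $\mu>0$, its exact penalty function is

$$
p(x)=\mu f(x)-\sum_{i\in M_1}\min(0,\phi_i(x))+\sum_{i\in M_2}|\phi_i(x)|. \tag{2}
$$

Coleman and Conn [5] showed that minimizing $p$ locally is equivalent to solving a finite family of nonlinear programs. They derived first- and second-order conditions by applying the theory of [7] to these programs and comparing multipliers. Other derivations use subgradients and directional sequences [8, 9], second-order directional derivatives [2], or convex-composite analysis [4, 12].

Our purpose is to prove the theorem of [5] and its three corollaries from Taylor's formula and linear algebra. We write $p$ as a Lagrangian plus a piecewise linear function of the active constraints, *before* any multipliers are known. Least squares then supplies the multipliers, straight lines give the first-order conditions, and one parabola per direction gives the second-order necessary condition. The results are numbered as in [5].

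## 2. Necessary and sufficient conditions

Fix a point $x^0$, which need not be feasible for (1). Put

$$
\begin{aligned}
A_1&=\{i\in M_1\mid\phi_i(x^0)=0\}, & V_1&=\{i\in M_1\mid\phi_i(x^0)<0\},\\
A_2&=\{i\in M_2\mid\phi_i(x^0)=0\}, & V_2&=M_2\setminus A_2,
\end{aligned}
$$

and let $A=A_1\cup A_2$ and $\phi=(\phi_i)_{i\in A}$. Let $U$ be an open ball about $x^0$ on which every $\phi_i$ with $i\notin A$ keeps its sign. For real $a$, write $a^\pm=\max(0,\pm a)$.

For arbitrary $\lambda\in\mathbf R^{A_1}$ and $w\in\mathbf R^{A_2}$, define

$$
\begin{aligned}
g&=\mu f-\sum_{i\in V_1}\phi_i+\sum_{i\in V_2}\operatorname{sgn}(\phi_i(x^0))\,\phi_i,\\
L&=g-\sum_{i\in A_1}\lambda_i\phi_i+\sum_{i\in A_2}w_i\phi_i,\\
r(s)&=\sum_{i\in A_1}\big[\lambda_is_i^++(1-\lambda_i)s_i^-\big]
+\sum_{i\in A_2}\big[(1-w_i)s_i^++(1+w_i)s_i^-\big],\qquad s\in\mathbf R^A.
\end{aligned}
$$

Part (b) below is the theorem of [5]. The corollaries need only part (a).

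**Theorem 1.** *Let the data be continuous.*

(a) *For every $\lambda$ and $w$,*

$$
p(x)=L(x)+r(\phi(x)),\qquad x\in U. \tag{3}
$$

*In particular, $p(x^0)=L(x^0)$.*

(b) *The point $x^0$ is a local minimizer of $p$ if and only if, for all $\eta\in\{\pm1\}^{A_1}$ and $\gamma\in\{\pm1\}^{A_2}$, it is a local minimizer of the problem*

$$
\begin{array}{ll}
\text{minimize} & g(x)+\sum_{i\in A_1}\tfrac12(\eta_i-1)\phi_i(x)+\sum_{i\in A_2}\gamma_i\phi_i(x),\\[2pt]
\text{subject to} & \eta_i\phi_i(x)\ge0\ \ (i\in A_1),\qquad \gamma_i\phi_i(x)\ge0\ \ (i\in A_2).
\end{array}\tag{4}
$$

**Proof.** (a) On $U$ we have $p=g+\sum_{A_1}\phi_i^-+\sum_{A_2}(\phi_i^++\phi_i^-)$. Subtract $L$, using $\phi_i=\phi_i^+-\phi_i^-$.

(b) For $\lambda_i=\frac12(1-\eta_i)$ and $w=\gamma$, the objective of (4) is $L$ and its feasible set is $\{x\mid r(\phi(x))=0\}$. So, within $U$, each objective equals $p$ on its feasible set. These sets all contain $x^0$ and together cover $\mathbf R^n$. Hence $x^0$ minimizes $p$ on a ball $B\subset U$ about $x^0$ if and only if it solves every problem (4) restricted to $B$. Since there are finitely many problems, one ball can be chosen for all of them. ∎

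From now on, derivatives written without an argument are taken at $x^0$, and $J$ is the matrix with rows $\nabla\phi_i^{\mathrm T}$, $i\in A$. Linear independence of these *active gradients* means that $J$ maps onto $\mathbf R^A$. Since $r$ is Lipschitz and positively homogeneous,

$$
r(ts+e)=t\,r(s)+O(\|e\|),\qquad t\ge0. \tag{5}
$$

**Corollary 1** (first-order necessary conditions). *Let the data be differentiable at $x^0$, with linearly independent active gradients. If $x^0$ is a local minimizer of $p$, there are $\lambda,w$ such that*

(i) $\displaystyle \nabla g=\sum_{i\in A_1}\lambda_i\nabla\phi_i-\sum_{i\in A_2}w_i\nabla\phi_i$,

(ii) $0\le\lambda_i\le1$ *for* $i\in A_1$, *and* $-1\le w_i\le1$ *for* $i\in A_2$.

**Proof.** Condition (i) says that $\nabla L=0$. Condition (ii) says that $r\ge0$, because the coefficients of $r$ are its values at the coordinate vectors and their negatives.

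Choose $\lambda,w$ so that the right side of (i) is the orthogonal projection of $\nabla g$ onto the span of the active gradients. Then $J\nabla L=0$. By (3) and (5), for every $y$,

$$
0\le\lim_{t\downarrow0}\frac{p(x^0+ty)-p(x^0)}{t}=\nabla L^{\mathrm T}y+r(Jy).
$$

Taking $y=-\nabla L$ gives $\nabla L=0$. Thus $r(Jy)\ge0$ for all $y$, and $r\ge0$ because $J$ is onto. ∎

For twice differentiable data and $\lambda,w$ satisfying (ii), put

$$
H=\nabla^2L=\nabla^2g-\sum_{i\in A_1}\lambda_i\nabla^2\phi_i+\sum_{i\in A_2}w_i\nabla^2\phi_i,
\qquad C=\{y\mid r(Jy)=0\}.
$$

Every term of $r$ is nonnegative, so $y\in C$ means that, for each $i\in A$,

$$
\nabla\phi_i^{\mathrm T}y\ 
\begin{cases}
\ \ge0 & \text{if }\lambda_i=0\text{ or }w_i=1,\\
\ \le0 & \text{if }\lambda_i=1\text{ or }w_i=-1,\\
\ =0 & \text{otherwise.}
\end{cases}\tag{6}
$$

**Corollary 2** (second-order necessary conditions). *Let the data be twice differentiable at $x^0$, with linearly independent active gradients. If $x^0$ is a local minimizer of $p$, there are $\lambda,w$ satisfying* (i), (ii) *and*

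(iii) $y^{\mathrm T}Hy\ge0$ *for all $y\in C$, and in particular whenever $Jy=0$.*

**Proof.** Take $\lambda,w$ from Corollary 1, and let $y\in C$. Since $J$ is onto, there is a $z$ with

$$
\nabla\phi_i^{\mathrm T}z=-\tfrac12\,y^{\mathrm T}\nabla^2\phi_i\,y,\qquad i\in A.
$$

Along $x(t)=x^0+ty+t^2z$, $t\downarrow0$, Taylor's formula gives $\phi(x(t))=tJy+o(t^2)$. Hence $r(\phi(x(t)))=o(t^2)$ by (5). As $\nabla L=0$, identity (3) yields

$$
p(x(t))-p(x^0)=\tfrac12t^2\,y^{\mathrm T}Hy+o(t^2). \tag{7}
$$

The left side is nonnegative for small $t$, which proves (iii). ∎

**Corollary 3** (second-order sufficiency). *Let the data be twice differentiable at $x^0$. Suppose that $\lambda,w$ satisfy* (i), (ii) *and*

(iii′) $y^{\mathrm T}Hy>0$ *for all nonzero $y\in C$.*

*Then $x^0$ is a strict local minimizer of $p$. Indeed, for some $c>0$ and all $x$ near $x^0$,*

$$
p(x)\ge p(x^0)+c\|x-x^0\|^2. \tag{8}
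$$

**Proof.** Otherwise there are points $x^k=x^0+t_ky^k$ with $t_k\downarrow0$, $\|y^k\|=1$ and $p(x^k)-p(x^0)<t_k^2/k$. Pass to a subsequence on which $y^k$ tends to a unit vector $y$. By (3) and $\nabla L=0$,

$$
\tfrac12t_k^2\,y^{\mathrm T}Hy+r(\phi(x^k))\le o(t_k^2).
$$

Since $\phi(x^k)=t_kJy+o(t_k)$, dividing by $t_k$ gives $r(Jy)\le0$ in the limit. As $r\ge0$, we have $y\in C$. Discarding the nonnegative term $r(\phi(x^k))$ and dividing instead by $t_k^2$ gives $y^{\mathrm T}Hy\le0$. This contradicts (iii′). ∎

**Remarks.** (1) Corollaries 1 and 2 contain their counterparts in [5], which assume continuous derivatives and assert (iii) only for $Jy=0$. When all $\lambda_i<1$ and all $|w_i|<1$, the cone (6) is exactly the one in Corollary 3 of [5]. That corollary, as printed, keeps the same cone when $|w_i|=1$, and it has the opposite sign on the $V_2$ term of the Hessian. Section 3 shows that neither feature can be retained.

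Under linear independence, (i), (ii) and (iii′) are also *necessary* for (8): apply Corollary 1 and insert (8) in (7).

(2) We claim no novelty for the conditions themselves. The closest earlier treatments are those of Fletcher and Watson [9] and of Ben-Tal and Zowe [2], who also corrected earlier published conditions. Testing along parabolas is the method of [2]. The vector $z$ is the second-order correction familiar from penalty algorithms [6, 8], where least-squares multiplier estimates are also standard. The covering in Theorem 1(b) is that of [5], and the normalized sequence in Corollary 3 is the classical device of [7, 8].

(3) The saving lies mainly in the necessary conditions. The proof in [5] rests on the first- and second-order multiplier theorems for constrained problems. These are usually proved by constructing exactly feasible arcs, and even the short first-order proof in [10] uses the inverse function theorem. The penalty proofs in [3, 11] avoid such arcs, but they need a sequence of auxiliary minimizers and a limit of multipliers. The theories in [2, 4, 12] cover more general problems, including dependent gradients, and rely on separation or duality.

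None of these steps occurs above. Every point is admissible for $p$, and by (5) an error of $o(t^2)$ in the constraints costs only $o(t^2)$. One linear system therefore replaces the feasible arc. Likewise, the single inequality $r\ge0$ gives all the multiplier bounds, with no comparison between problems (4).

(4) The minimizer in Corollary 3 is called *isolated* in [5], which in the usage of [7] means strict. The stronger reading, that no other local minimizer lies nearby, also follows from (8). This is the analogue of a result of Anitescu [1], and we include a proof to cover both readings.

Normalize so that $x^0=0$ and $p(0)=0$. By Theorem 1 and its proof, $p$ is the maximum on $U$ of the finitely many objectives $P$ of (4). Suppose that $x^k=t_ky^k$ are local minimizers, with $t_k\downarrow0$ and $\|y^k\|=1$. Pass to a subsequence on which $y^k\to y$ and the set $S=\{P\mid P(x^k)=p(x^k)\}$ is constant. For each $P\in S$ we have $\nabla P^{\mathrm T}y=\alpha$, where $\alpha=\lim p(x^k)/t_k\ge0$. Put $d^k=t_ky-2x^k=-t_ky+o(t_k)$. Then

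$$
\begin{aligned}
\nabla P(x^k)^{\mathrm T}d^k
&=t_k\alpha-2\nabla P^{\mathrm T}x^k-t_k^2\,y^{\mathrm T}\nabla^2P\,y+o(t_k^2)\\
&=t_k\alpha-2p(x^k)+o(t_k^2).
\end{aligned}
$$

If $\alpha>0$, this equals $-\alpha t_k+o(t_k)$. If $\alpha=0$, it is at most $-2ct_k^2+o(t_k^2)$ by (8). So for large $k$, every objective attaining the maximum at $x^k$ decreases along $d^k$. Then so does $p$, a contradiction.

## 3. Non-minimal first-order points

As in [5], a point satisfying (i) and (ii) is called a *first-order point* of $p$. Two such points account for the corrections in Remark (1). In both examples $n=1$, $\mu=1$ and $x^0=0$, and the only constraint is an equality $\phi_1(x)=0$.

**Claim 1.** *Corollary 3 becomes false if the directions in* (iii′) *are required to satisfy $\nabla\phi_i^{\mathrm T}y=0$ for all $i\in A_2$, including those with $|w_i|=1$.*

**Proof.** Let $f(x)=-x-x^2$ and $\phi_1(x)=x$. Conditions (i) and (ii) hold with $w_1=1$. No nonzero $y$ satisfies $\phi_1'(0)y=0$, so the modified condition holds vacuously. Yet $p(x)=-x^2<p(0)$ for $x>0$. ∎

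**Claim 2.** *Corollary 3 becomes false if the sign of the $V_2$ term in $H$ is reversed.*

**Proof.** Let $f=0$ and $\phi_1(x)=1-x^2$. Then $A$ is empty, $\nabla g=0$, and the modified Hessian equals $2$. Yet $p(x)=1-x^2$ near $0$. ∎

The parabola in Corollary 2 also gives a way to leave a first-order point at which the active gradients are independent and (iii) fails, since the derivation of (7) uses only (i), (ii) and independence. Take the example of [5]:

$$
f=x_1^2+x_2^2,\qquad \phi_1=x_1^2+x_2^2-\tfrac94\ge0,\qquad \phi_2=x_1+x_2-2=0,
$$

with $x^0=(a,a)$, $a=\sqrt{9/8}$ and $0<\mu<1-1/(2a)$. Coleman and Conn showed that $p$ has no descent direction at this point. Here $\lambda_1=\mu+1/(2a)$ and $H=-I/a$. For $y=(1,-1)$ we may take $z=-(1,1)/(2a)$, and substitution gives

$$
p(x^0+ty+t^2z)-p(x^0)=-\frac{t^2}{a}+\frac49\,\mu t^4<0
$$

for small $t>0$.

## 4. Concluding remarks

Identity (3) accounts for each of the results in Section 2. The problems (4) arise when every multiplier is at one of its bounds. The first-order conditions say that $\nabla L=0$ and $r\ge0$. The second-order conditions test $\nabla^2L$ on the directions where $r(Jy)$ vanishes.

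Linear independence is used only twice: to pass from $r(Jy)\ge0$ to $r\ge0$, and to solve for $z$. Without it, a necessary condition must in general allow the multipliers to depend on the direction. That case lies outside both [5] and this note, and is treated in [2, 4, 12].
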